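# The Price of Time Selection Functions in Wide Range Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khot and Ponnuswami [KP08] achieve regret $O(\sqrt{T\log|\mathcal F|}+\sqrt{T\log M})$ against a set $\mathcal F$ of modification rules and $M$ time selection functions. The optimal regret for $\mathcal F$ alone can be far below the first term, and we ask what time selection costs relative to that optimum. We determine the worst-case cost, up to logarithmic factors, for every family of binary time selection functions that includes the constant function. It is governed by the packing numbers of the family's activation patterns, and it can be exponential in $M$. Intervals can raise regret from $\tilde O(\sqrt T)$ to $\Omega(T^{2/3})$, and $O(\log T)$ time selection functions can raise it from $O(\sqrt T)$ to $\Omega(T/\log T)$. The matching upper bound is a black-box reduction. It extends every sublinear regret guarantee to every class of time selection functions of finite Littlestone dimension.

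## 1 Introduction

Each morning an algorithm announces a distribution over $N$ actions, and each evening it learns the loss of every action. Think of a service that recommends a route into a city. A commuter may ask whether she would have done better by altering the advice according to a *modification rule*, such as "take the tunnel whenever the bridge is recommended". The largest saving obtained by a rule in a set $\mathcal F$ is the regret with respect to $\mathcal F$, also called $\Phi$-regret. Constant rules give *external regret*, and the set of all rules gives *swap regret*.

Now let $M$ commuters share the service. Each travels on her own set of days, described by a *time selection function*, and wants low regret on those days. This is *wide range regret*, studied by Lehrer [Leh03] and by Blum and Mansour [BM07]. Khot and Ponnuswami proved the following.

**Lemma 1 ([KP08])** *For any finite set $\mathcal S$ of pairs of a time selection function and a modification rule, some algorithm has regret $O(\sqrt{T\log|\mathcal S|})$ over $T$ days.*

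In this bound, serving $M$ people adds $O(\sqrt{T\log M})$ to the cost of serving one. Similar logarithmic overheads are known for external regret on intervals [HS09, DGS15], for external regret on groups [BL20, AAK+23], and for finite lists of objectives [LNPR22].

However, $\sqrt{T\log|\mathcal F|}$ is only an upper bound on the cost of serving one person, and it can be very loose. Swap regret becomes sublinear long before $T$ reaches $N$ [DDFG24, PR24]. Gradient descent has regret $O(\sqrt T)$ against all projections onto convex sets, in any dimension [CDL+25]. So a basic question remains. If one person can be guaranteed regret $R(T)$, by any method, what can be guaranteed to $M$ people?

The obvious method runs a separate copy of the algorithm on each cell of the Venn diagram of the time selection functions. It can lose a factor exponential in $M$. We prove that, in the worst case over $\mathcal F$, it is optimal up to a constant factor for long horizons. For shorter horizons one should merge similar cells. We show how to do so online, and prove that the result is optimal up to logarithmic factors for every binary family. The lower bounds apply to all algorithms, whether or not they use a black box.

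The closest earlier work we know is by Collina, Lu, Noarov and Roth [CLNR26], on calibration. They describe the Venn diagram method. They also show that $O(\log^3T)$ groups force error $\tilde\Omega(T^{2/3})$, although $O(T^{2/3-c})$ is possible without groups for a small $c>0$. That separation concerns one objective. Here the gap is nearly as large as $\sqrt T$ versus $T$, and we find its size for each family.

Section 2 states the main theorem and Section 3 collects the ideas we borrow. Section 4 gives the reduction. Sections 5 and 6 prove the matching lower bound. Section 7 shows that large gaps already occur for two natural sets of rules.

## 2 Our Model and Results

There are $M\ge2$ time selection functions $I_1,\dots,I_M$ with values in $[0,1]$. We always take $I_1=\mathbb 1$, the constant function, so regret over all days is one of the objectives. Call $x^t=(I_1(t),\dots,I_M(t))$ the *pattern* of day $t$. The family is specified by the set $\mathcal X\subseteq\{1\}\times[0,1]^{M-1}$ of possible patterns.

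On day $t$ the adversary reveals $x^t\in\mathcal X$, the algorithm picks a probability vector $p^t$ on $[N]$, and the adversary reveals $l^t\in[0,1]^N$. For a rule $f:[N]\to[N]$, let $P_f$ be the matrix whose row $a$ is the unit vector at $f(a)$. The regret with respect to $(I_i,f)$ is
$$\sum_{t=1}^T x_i^t\,r^t_f,\qquad\text{where } r_f^t=p^{t\top}(\mathrm{Id}-P_f)\,l^t\in[-1,1].$$
Let $V_T(\mathcal F,\mathcal X)$ be the smallest bound that an algorithm can guarantee simultaneously for all $i\in[M]$ and $f\in\mathcal F$. Let $V_T(\mathcal F)$ be the same quantity with $\mathbb 1$ as the only time selection function.

For a probability vector $q$ on $[M]$, put $d_q(x,x')=\sum_iq_i|x_i-x_i'|$. The *packing number* $K(\varepsilon)$ is the largest size of a subset of $\mathcal X$ whose pairwise distances under some single $d_q$ all exceed $\varepsilon$. It measures how many different kinds of days there are.

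A *rate* is a concave function $R$ on $[0,\infty)$ such that $R(0)=0$, $R(1)\ge\sqrt{\ln M}$, and $R(t)/\sqrt t$ is nondecreasing. Examples are $Ct^\alpha$ with $1/2\le\alpha\le1$ and $C\ge\sqrt{\ln M}$. The constants hidden in the next two theorems are absolute.

**Theorem 2** *Let $R$ be a rate, let $T\ge2$, and put*
$$\Lambda=\min\Big\{T,\ \inf_{0<\varepsilon\le1}\big[\varepsilon T+K(\varepsilon)\,R\big(T/K(\varepsilon)\big)\big]\Big\}.$$

- *If $V_t(\mathcal F)\le R(t)$ for all $t$, then $V_T(\mathcal F,\mathcal X)=O(\Lambda\sqrt{\log M})$.*
- *If $\mathcal X\subseteq\{0,1\}^M$, there is a set $\mathcal F$ of rules on a finite action set with $V_t(\mathcal F)=O(R(t))$ for all $t$ and $V_T(\mathcal F,\mathcal X)=\Omega(\Lambda/\log T)$.*

For long horizons the logarithms disappear, and fractional patterns are covered too.

**Theorem 3** *Let $\mathcal X$ consist of $K$ patterns, binary or not, and let $R(t)=o(t)$ be a rate. For all sufficiently large $T$, both parts of Theorem 2 hold with the bounds $O(KR(T/K))$ and $\Omega(KR(T/K))$.*

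Here are three consequences for $R(t)=\sqrt{t\ln M}$.

- If all binary patterns are possible, the worst-case ratio of the regrets with and without time selection is $\Theta(2^{M/2})$ for long horizons.
- For the same family, a binary code gives $K(1/4)=2^{\Omega(M)}$. So $M=O(\log T)$ functions can force regret $\Omega(T/\log T)$.
- If $\mathcal X$ is binary with fixed VC dimension $d$, Lemma 4 below gives regret $T^{(d+1)/(d+2)}$ up to logarithms in $M$ and $T$. This exponent is attained when each day has $d$ attributes in $[T]$ and the functions are thresholds on single attributes, since then $K(\varepsilon)=\Theta_d(\varepsilon^{-d})$ for $\varepsilon\ge1/T$.

All our lower bounds use oblivious adversaries, and they hold in expectation for randomized algorithms. The hard set $\mathcal F$ in Theorems 2 and 3 depends on $T$ and may have exponentially many actions. We do not close the logarithmic gap in Theorem 2, nor match its upper bound for fractional patterns at short horizons.

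## 3 Previous Results

The standard way to compete with a set of rules is to learn a mixture of them and play a fixed point of the mixture [SL05, BM07, GGM08, KP08]. Section 5 follows this scheme, with a new regularizer in place of exponential weights.

As in [CLNR26], our lower bounds use time selection to force the algorithm to treat different kinds of days differently, and then collect noise from each kind separately. The pairing of actions in Section 7 resembles the swap regret lower bound of [BM07].

Our reduction combines multiplicative reweighting with a packing bound. Chazelle and Welzl [CW89] used this combination offline, to build spanning trees of low crossing number. We also use three published results.

**Lemma 4 ([Hau95])** *A set of binary patterns of VC dimension $d$ has $K(\varepsilon)\le e(d+1)(2e/\varepsilon)^d$.*

**Lemma 5 ([Lit88])** *For a class of binary functions of Littlestone dimension $d$, some deterministic online predictor makes at most $d$ mistakes on every sequence labeled by a member of the class.*

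**Lemma 6 ([CDL+25])** *On a compact convex set of diameter $D$ with convex $G$-Lipschitz losses, online gradient descent has regret at most $GD\sqrt T$ with respect to all Euclidean projections onto nonempty closed convex subsets.*

## 4 A Reduction from Wide Range Regret to Regret without Time Selection

**Theorem 7** *Suppose $H_0$ has regret at most $R(t)$ with respect to $\mathcal F$ after $t$ days, for every $t$, where $R$ is concave and nonnegative on $[0,\infty)$. For any $T$ and $\varepsilon\in(0,1]$ one can construct an algorithm $H$ such that:*

- *Its wide range regret is at most $5\varepsilon T+5\ln M+K'R(T/K')$, where $K'=K(\varepsilon)(1+4\log_2M)$.*
- *Each day it runs one step of one copy of $H_0$, and does further work polynomial in $T$ and $M$.*

**Idea:** We round each day's pattern to a *center* and keep one copy of $H_0$ for each center. Functions that have suffered much rounding error get more weight in the distance used for rounding. The weights only grow and their sum doubles few times, so a few packings account for all the centers.

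**Proof:** Let $\eta=\min\{1,\ln M/(\varepsilon T)\}$ and $\nu_i=1/M$. If $c^s$ is the center used on day $s$, define
$$e_i^t=\sum_{s\le t}|x_i^s-c_i^s|,\qquad v_i^t=\nu_i\exp(\eta e_i^t),\qquad W^t=\sum_iv_i^t.$$
On day $t$, $H$ looks for an existing center $c$ with
$$\sum_iv_i^{t-1}|x_i^t-c_i|\le2\varepsilon W^{t-1}.\tag{1}$$
If there is none, it opens the center $c=x^t$ with a fresh copy of $H_0$. It sets $c^t=c$, follows that center's copy, and passes $l^t$ to that copy only.

We have $e^y\le1+2y$ on $[0,1]$, so (1) gives $W^t\le(1+4\eta\varepsilon)W^{t-1}$. Since $W^0=1$, we get $W^T\le M^4$. Since $\nu_i\ge1/M$, it follows that
$$e_i^T\le 5(\ln M)/\eta\le5\varepsilon T+5\ln M.\tag{2}$$

**Claim 8** *At most $K'$ centers are opened.*

**Proof:** Let epoch $j$ consist of the days with $2^j\le W^{t-1}<2^{j+1}$. At most $1+4\log_2M$ epochs are nonempty. Fix one, let $t^*$ be its last day, and put $q=v^{t^*-1}/W^{t^*-1}$. A center $x^t$ opened in this epoch violates (1) for every earlier center $c$. The weights never decrease, so
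$$d_q(x^t,c)>2\varepsilon W^{t-1}/W^{t^*-1}>\varepsilon.$$
Thus the epoch opens at most $K(\varepsilon)$ centers. ∎

Let $T_c$ be the number of days assigned to $c$. For all $i$ and $f$,
$$\sum_tx_i^tr_f^t\le e_i^T+\sum_cc_i\sum_{t:\,c^t=c}r_f^t\le e_i^T+\sum_cR(T_c).$$
By concavity the last sum is at most $K'R(T/K')$. Now apply (2). ∎

We deduce the upper bounds in Theorems 2 and 3. An algorithm for horizon $t$ also meets its bound at all earlier times, because the remaining losses could be zero. Run optimal algorithms on consecutive blocks of lengths $1,2,4,\dots$. For a rate $R$, the regret at any time $t$ is then at most $\sum_{2^j\le t}R(2^j)\le4R(t)$.

One copy of this algorithm for each pattern gives the bound in Theorem 3. For Theorem 2, apply Theorem 7 and write $K=K(\varepsilon)$. The definition of a rate gives
$$K'R(T/K')\le\sqrt{K'/K}\cdot KR(T/K)\qquad\text{and}\qquad \sqrt{\ln M}\le R(T)\le KR(T/K).$$
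Regret is also at most $T$, so the bound follows.

The proof of Theorem 7 used nothing about actions or losses except $|r_f^t|\le1$. It therefore covers infinite action sets and restricted classes of losses. It also extends to infinite classes of time selection functions. Suppose day $t$ has a context $z_t$, revealed in the morning, and that $I(t)$ means $I(z_t)$.

**Theorem 9** *Let $\mathcal I$ be a class of binary functions of the context, with $\mathbb 1\in\mathcal I$.*

- *If $\mathcal I$ has finite Littlestone dimension, any $H_0$ as in Theorem 7 with $R(t)=o(t)$ yields regret $o(T)$ with respect to $\mathcal I\times\mathcal F$. The bound depends only on $R$ and $\mathcal I$.*
- *Otherwise regret $T/8$ can be forced, even with two actions and the two constant rules.*

**Proof:** Let the dimension be $d<\infty$ and let $T\ge2$. We adapt the experts of [BPS09]. Call $(I(z_1),\dots,I(z_t))$, for $I\in\mathcal I$, a *realizable string*. Give the empty string weight $1$. When the next context arrives, a string with only one realizable extension passes all its weight to that extension. A string with two passes a share $1-1/T$ to the extension predicted in Lemma 5, and $1/T$ to the other. Every realizable string of length $T$ then has weight at least $T^{-d}(1-1/T)^T\ge1/(4T^d)$.

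Run $H$ with these strings as the indices $i$, their weights as $\nu_i$, and $4T^d$ in place of $M$. This can be done online, because both sides of (1) are determined by the strings of length $t$ and their weights. The proof above needed only $\sum_i\nu_i=1$ and $\nu_i\ge1/M$, so it still applies.

The patterns have VC dimension less than $2^{d+1}$, by the bound on dual VC dimension [Ass83]. For fixed $\varepsilon$, Lemma 4 gives $K'=O(\log T)$, so the regret is at most $5\varepsilon T+o(T)$. Let $\varepsilon$ tend to zero slowly.

For the second part, descend a shattered tree of depth $T$ using fair bits. Some $I\in\mathcal I$ agrees with all the bits. Give actions $1,2$ the losses $(\frac12,0)$ when the bit is $1$, and $(0,1)$ when it is $0$. Day $t$ adds $p_1^t/4$ in expectation to the regret for $I$ and the constant rule $2$. It adds $p_2^t/4$ to the regret for $\mathbb 1$ and the constant rule $1$. These two regrets have expected sum $T/4$. ∎

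## 5 A Regret Bound That Does Not Count Rules

By Lemma 1, a set of rules for which time selection is expensive must have regret far below $\sqrt{T\log|\mathcal F|}$ without it. The next lemma provides such bounds.

Let $Y$ be a compact convex set in a Euclidean space with a norm $\|\cdot\|$, and let $B$ be a finite set. Let $G(\theta)$ be an $N\times N$ matrix that is affine in $\theta=(y,u)\in Y\times[-1,1]^B$. Let $a(y)$ be a strictly positive probability vector on $B$ for $y\in Y$, and let $\psi(y)$ be real valued. Both are assumed smooth near $Y$. Dots denote derivatives along a line.

**Lemma 10** *Let $0<\lambda\le1$ and $D\ge1$, and assume the following.*

1. *Every $\theta=(y,u)$ has a probability vector $p(\theta)$ such that, for all $\theta'=(y',u')$,*
$$\|p(\theta)^\top G(\theta')\|_1\le\|y'-y\|+\lambda\sum_ba_b(y)|u_b'-u_b|.$$
2. *Along every segment in $Y$, $\ \ddot\psi\ge\|\dot y\|^2+\lambda^2\big(J+\sum_b|\ddot a_b|\big)$, where $J=\sum_b\dot a_b^2/a_b$.*
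3. *$\max_Y\psi-\min_Y\psi\le D$.*

*Then for every $T$ there is an algorithm, playing only vectors of the form $p(\theta)$, that guarantees $\max_\theta\sum_{t\le T}p^{t\top}G(\theta)l^t=O(\sqrt{DT})$.*

**Idea:** Think of $\theta$ as a mixture of rules and of $p(\theta)$ as its fixed point. The $u_b$ are many binary decisions, and decision $b$ is consulted with frequency proportional to $a_b(y)$. We regularize $u_b$ with only that weight, so the number of decisions does not matter. The varying weights destroy convexity, and $\psi$ restores it.

**Proof:** Let $\Psi(y,u)=5\psi(y)+\lambda^2\sum_ba_b(y)u_b^2$. Its range has length at most $6D$. Along a segment, the inequality $4|\dot a_b\dot u_b|\le4\dot a_b^2/a_b+a_b\dot u_b^2$ gives
$$(a_bu_b^2)''=\ddot a_bu_b^2+4\dot a_bu_b\dot u_b+2a_b\dot u_b^2\ge a_b\dot u_b^2-|\ddot a_b|-4\dot a_b^2/a_b.$$
By assumption 2,
$$\ddot\Psi\ge\|\dot y\|^2+\lambda^2J+\lambda^2\sum_ba_b\dot u_b^2.\tag{3}$$

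Parametrize the segment from $\theta$ to $\theta'$ by $s\in[0,1]$, and let $E=\int_0^{1/2}\ddot\Psi\,ds$. The Bregman divergence of $\Psi$ satisfies
$$\Delta(\theta',\theta)=\int_0^1(1-s)\ddot\Psi\,ds\ge E/2.$$
We use the three terms of (3) in turn. The first gives $\|\dot y\|\le\sqrt{2E}$. By Cauchy–Schwarz, the third gives some $s\le1/2$ with $\lambda\sum_ba_b(s)|\dot u_b|\le\sqrt{2E}$. For this $s$, the second gives
$$\lambda\|a(s)-a(0)\|_1\le\lambda\int_0^{1/2}\sqrt J\le\sqrt{E/2}.$$
Since $|\dot u_b|\le2$, we get $\lambda\sum_ba_b(0)|\dot u_b|\le2\sqrt{2E}$. Assumption 1 now yields
$$\|p(\theta)^\top G(\theta')\|_1\le3\sqrt{2E}\le6\sqrt{\Delta(\theta',\theta)}.\tag{4}$$

The algorithm follows the regularized leader. Put $\Phi_t(\theta)=\sum_{s\le t}p^{s\top}G(\theta)l^s-\Psi(\theta)/\eta$, let $\theta^t$ maximize $\Phi_{t-1}$, and play $p^t=p(\theta^t)$. First-order optimality gives $\Phi_{t-1}(\theta)\le\Phi_{t-1}(\theta^t)-\Delta(\theta,\theta^t)/\eta$. Together with (4),
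$$\Phi_t(\theta)\le\max\Phi_{t-1}+6\sqrt{\Delta(\theta,\theta^t)}-\Delta(\theta,\theta^t)/\eta\le\max\Phi_{t-1}+9\eta.$$
Hence $\sum_tp^{t\top}G(\theta)l^t\le9\eta T+6D/\eta$ for all $\theta$. Take $\eta=\sqrt{D/T}$. ∎

## 6 A Matching Lower Bound for Every Family

Fix integers $n,m\ge1$, and let $L=2n+4$. A *full word* is a sequence
$$z_1\cdots z_n\ \tau\ \beta\ \underbrace{*\cdots*}_{n+1},\qquad z\in[M]^n,\quad\tau\in\{0,1\}^m,\quad\beta\in\{\pm1\},$$
in which $\tau$ counts as a single letter. The actions are the prefixes of full words, so their lengths are $0,\dots,L-1$. Let $B=[M]^n\times\{0,1\}^m$ be the set of words of length $n+1$.

The set $\mathcal F_{n,m}$ has a rule $f_{i,\tau,\sigma}$ for each $i\in[M]$, $\tau\in\{0,1\}^m$ and $\sigma:B\to\{\pm1\}$. This rule

- appends $i$ to a word of length less than $n$;
- appends $\tau$ to a word of length $n$;
- appends $\sigma(b)$ to a word $b\in B$;
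- appends $*$ to any longer word that is not full;
- sends a full word to the empty word.

Let $w$ and $\mu$ be distributions on $[M]$ and $\{0,1\}^m$, and let $u\in[-1,1]^B$. Let $Q(w,\mu,u)$ be the transition matrix that acts in the same way, except that it draws $i$ from $w$, $\tau$ from $\mu$, and the sign after $b$ with mean $u_b$. This matrix is affine in $(w,\mu,u)$, and $P_{f_{i,\tau,\sigma}}=Q(\delta_i,\delta_\tau,\sigma)$.

Let $\pi(w,\mu,u)$ be the distribution obtained by running this chain from the empty word for a uniformly random number of steps in $\{0,\dots,L-1\}$. It is stationary. Every word reaches the empty word within $L$ steps, so
$$\frac1L\sum_{s=L}^{2L-1}Q^s=\mathbf 1\pi^\top.\tag{5}$$

**Idea:** With time selection, the algorithm is forced to play words whose first $n$ letters are a sample of the active functions. The sample identifies the pattern, so each pattern has its own signs to be guessed. The letter $\tau$ renews these signs $m$ times. Without time selection, the distribution of the first $n$ letters need only move as the algorithm learns which of $M$ letters is best, and this is cheap.

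**Lemma 11** *For all $t$, $\ V_t(\mathcal F_{n,m})=O\big(\sqrt{t\ln M}+\min\{t,\sqrt{tm}\}/L\big)$.*

**Proof:** Let $Y$ consist of the pairs $y=(w,\mu)$ with all $w_i\ge1/(tM)$ and all $\mu_\tau\ge1/(t2^m)$. Mixing the parameters of a rule with the uniform distributions, at weight $1/t$, moves them into $Y$. This changes the total regret by at most $1$.

Apply Lemma 10 with
$$G=\mathrm{Id}-Q,\quad p=\pi,\quad a=w^{\otimes n}\otimes\mu,\quad\lambda=1/L,\quad\|(w,\mu)\|=\|w\|_1+\|\mu\|_1/L.$$
Each length has mass $1/L$ under $\pi$, and $\pi(\theta)^\top G(\theta')=\pi(\theta)^\top(Q(\theta)-Q(\theta'))$. The $\ell_1$ norm of this vector is
$$\frac1L\Big(n\|w'-w\|_1+\|\mu'-\mu\|_1+\sum_ba_b|u_b'-u_b|\Big),$$
which verifies assumption 1.

Put $J_w=\sum_i\dot w_i^2/w_i$ and $J_\mu=\sum_\tau\dot\mu_\tau^2/\mu_\tau$. For $b=(z,\tau)$ drawn from $a$, the variables $s_j=\dot w_{z_j}/w_{z_j}$ for $j\le n$, and $s_{n+1}=\dot\mu_\tau/\mu_\tau$, are independent with mean zero. Also
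$$\dot a_b/a_b=\sum_js_j,\qquad\ddot a_b/a_b=\Big(\sum_js_j\Big)^2-\sum_js_j^2.$$
Thus $J=nJ_w+J_\mu$ and $\sum_b|\ddot a_b|\le2J$. By Cauchy–Schwarz, $\|\dot y\|^2\le2J_w+2J_\mu/L^2$. The right side of assumption 2 is therefore at most $5J_w+5J_\mu/L^2$. This is the second derivative of
$$\psi=5\sum_iw_i\ln w_i+\frac5{L^2}\sum_\tau\mu_\tau\ln\mu_\tau.$$
We may take $D=5\ln M+5m/L^2$, which gives regret $O(\sqrt{t\ln M}+\sqrt{tm}/L)$.

For the other bound, restrict $Y$ to uniform $\mu$, so that $D=5\ln M$. Replacing $\delta_\tau$ by the uniform distribution affects only words of length $n$. These have mass $1/L$ each day, so the replacement costs at most $t/L$. ∎

Next take patterns $x^{(1)},\dots,x^{(K)}\in\mathcal X$ and a probability vector $q$ with $q_1\ge1/2$. Put
$$\rho_k=\sum_iq_ix_i^{(k)}\ge\tfrac12,\qquad w_i^{(k)}=q_ix_i^{(k)}/\rho_k.$$
Call these patterns *$n$-distinguishable* if there are disjoint sets $Z_1,\dots,Z_K\subseteq[M]^n$ such that $Z_k$ has probability at least $1/2$ under $(w^{(k)})^{\otimes n}$.

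**Lemma 12** *If $\mathcal X$ has $K$ patterns that are $n$-distinguishable and $T\le Km$, then $V_T(\mathcal F_{n,m},\mathcal X)\ge T/(64L)$.*

**Proof:** Draw a uniform $\tau^*\in\{0,1\}^m$ and independent fair signs $\xi_0$ and $\xi_{j,k}$, for $j\in[m]$ and $k\in[K]$. Set $\sigma^*(z,\tau)=\xi_{j,k}$ if $z\in Z_k$ and $\tau$ first differs from $\tau^*$ in position $j$. In all other cases set $\sigma^*(z,\tau)=\xi_0$.

Day $t=(j-1)K+k$ has pattern $x^{(k)}$ and sign $\xi=\xi_{j,k}$. Let $\mathcal H_t$ consist of the first $j-1$ bits of $\tau^*$ and the signs of days $1,\dots,t$. Let $\mu_t$ be the law of $\tau^*$ given $\mathcal H_t$, and let $u_t=\mathbb E[\sigma^*\mid\mathcal H_t]$. Write $Q_t$ and $\pi_t$ for the matrix and stationary distribution at $(w^{(k)},\mu_t,u_t)$.

Fix $z\in Z_k$ and $\tau$ in the support of $\mu_t$. With conditional probability $1/2$, the strings $\tau$ and $\tau^*$ first differ in position $j$. Otherwise $\sigma^*(z,\tau)$ is a sign independent of $\mathcal H_t$. Hence $u_t(z,\tau)=\xi/2$.

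Define a vector $g_k$ on the actions. It equals $\beta$ on words that contain a sign $\beta$ and start with some $z\in Z_k$, and it equals $0$ elsewhere. Half of the $L$ lengths contain a sign, so
$$\xi\,\pi_t\cdot g_k\ge\tfrac12\cdot\tfrac12\cdot\tfrac12=\tfrac18.\tag{6}$$
Put
$$h=\frac1L\sum_{s=L}^{2L-1}\sum_{r=0}^{s-1}Q_t^r\,g_k,\qquad l^t=\frac12\mathbf 1-\frac{\xi h}{4L}.$$
Since $\|h\|_\infty\le2L$, the losses lie in $[0,1]$. By (5), $(\mathrm{Id}-Q_t)h=g_k-(\pi_t\cdot g_k)\mathbf 1$. Earlier losses are determined by $\mathcal H_{t-1}$, so $p^t$ is independent of $\xi$. Using (6),
$$\mathbb E\big[p^{t\top}(\mathrm{Id}-Q_t)l^t\big]=\frac{\mathbb E[\xi\,\pi_t\cdot g_k-\xi\,p^t\cdot g_k]}{4L}\ge\frac1{32L}.\tag{7}$$

Now average the regrets for the pairs $(I_i,f_{i,\tau^*,\sigma^*})$ with weights $q_i$. Day $t$ contributes
$$\rho_k\,p^{t\top}\big(\mathrm{Id}-Q(w^{(k)},\delta_{\tau^*},\sigma^*)\big)l^t.$$
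Once any random seed of the algorithm is fixed, $\mathcal H_t$ determines $p^t$ and $l^t$. Since $Q$ is affine, taking the expectation given $\mathcal H_t$ replaces it by $Q_t$. By (7), each day contributes at least $1/(64L)$ in expectation. ∎

**Proof of the lower bounds in Theorems 2 and 3:** We first find distinguishable patterns. Let $Z_k$ be the set of samples that are strictly more likely under $(w^{(k)})^{\otimes n}$ than under each of the other $K-1$ distributions. Since $\min\{\alpha,\alpha'\}\le\sqrt{\alpha\alpha'}$, the complement of $Z_k$ has probability at most $\sum_{k'\ne k}A_{kk'}^n$, where
$$A_{kk'}=\sum_i\sqrt{w_i^{(k)}w_i^{(k')}}.$$

For Theorem 2, let $\varepsilon=\Lambda/(2T)$ and $K=\min\{K(\varepsilon),T\}$. Then $KR(T/K)\ge\Lambda/2$. This follows from the definition of $\Lambda$ when $K=K(\varepsilon)$, and from $R(1)\ge\sqrt{\ln2}$ when $K=T$.

Take $K$ patterns from an $\varepsilon$-packing. Let $q$ be the average of the packing's weight vector and $\delta_1$, so that the distances under $d_q$ exceed $\varepsilon/2$. For two of these binary patterns, let $\gamma$ be the $q$-mass of their common support and let $d$ be their distance. Then $\rho_k\rho_{k'}\ge\gamma(\gamma+d)$ and $\gamma+d\le1$. Therefore
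$$A_{kk'}^2=\frac{\gamma^2}{\rho_k\rho_{k'}}\le\frac{\gamma}{\gamma+d}\le1-\frac\varepsilon2.$$
So the patterns are $n$-distinguishable for every $n\ge n_0=4\ln(2K)/\varepsilon$.

Choose $m=\lceil T/K\rceil$ and $n=\lceil\max\{n_0,\ m/R(m)\}\rceil$. Then $1/L\le R(m)/m$. For $t\le m$, concavity gives $t/L\le R(t)$. For $t\ge m$, we have $\sqrt{tm}/L\le\sqrt{t/m}\,R(m)\le R(t)$. Lemma 11 now gives $V_t(\mathcal F_{n,m})=O(R(t))$ for all $t$. Since $T/K\le m\le2T/K$, Lemma 12 gives
$$V_T(\mathcal F_{n,m},\mathcal X)=\Omega\big(\min\{T/n_0,\ KR(T/K)\}\big).\tag{8}$$
This is $\Omega(\Lambda/\log T)$.

For Theorem 3, use all $K$ patterns and any $q$ of full support with $q_1\ge1/2$. Every pattern has first coordinate $1$, so the $w^{(k)}$ are distinct and each $A_{kk'}$ is less than $1$. The patterns are thus $n$-distinguishable for all $n\ge n_0$, where $n_0\ge1$ does not depend on $T$. The same choice of $m$ and $n$ gives (8). Since $R(t)=o(t)$, the minimum in (8) equals $KR(T/K)$ for large $T$. ∎

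## 7 Lower Bounds for Two Natural Sets of Rules

We first take the time selection functions to be all intervals of days. For external regret this costs only logarithmic factors [HS09, DGS15]. For an arbitrary $\mathcal F$ with regret $\tilde O(\sqrt t)$, restarting every $T^{2/3}$ days gives regret $\tilde O(T^{2/3})$ on every interval. The next theorem shows that this exponent cannot be improved.

Arrange $N=2K$ actions in pairs $(k,\pm1)$, for $k\in[K]$. Let $\mathcal F_{pair}$ consist of the constant rules and all rules that keep every action within its own pair.

**Theorem 13** *For all $K$ and $t$, $V_t(\mathcal F_{pair})=O(\sqrt t\,\log^{3/2}(Nt))$. For $K=\lfloor T^{1/3}\rfloor$, every algorithm can be forced to have regret $\Omega(T^{2/3})$ with respect to $\mathcal F_{pair}$ on some interval of $[T]$.*

**Proof:** For the upper bound, let $B$ be the action set and let $C_b$ be the matrix of the constant rule $b$. Let $U(u)$ send the action $b=(k,\beta)$ to $(k,\pm1)$ with probabilities $(1\pm u_b)/2$. For $w\in\mathbb R^B$, write $\omega=\sum_bw_b$. Put
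$$Y=\{w:\ w_b\ge1/(Nt)\text{ for all }b,\ \ \omega\le2\},\qquad 2G(w,u)=\sum_bw_b(\mathrm{Id}-C_b)+\mathrm{Id}-U(u).$$
Each rule has $\mathrm{Id}-P_f=2G(w,u)$ for some $u$, with $w$ zero or a unit vector. Adding $1/(Nt)$ to every coordinate moves $w$ into $Y$ and changes the total regret by at most $1$.

Let $p(w,u)$ be stationary for the matrix $(\sum_bw_bC_b+U(u))/(\omega+1)$, so that $p^\top G(w,u)=0$. Summing this equation over pair $k$ shows that the pair has mass $(w_{k,+}+w_{k,-})/\omega$. Let $a_{k,+}$ and $a_{k,-}$ each be half of this mass. Then $p_b\le2a_b$, so assumption 1 of Lemma 10 holds with $\lambda=1$ and the $\ell_1$ norm.

Let $\kappa=\dot\omega/\omega$ and $\Gamma=\ln(2Nt)$, so that $|\ln a_b|\le\Gamma$. Since $\omega a_b$ is linear in $w$, we have $\ddot a_b=-2\kappa\dot a_b$. Hence
$$\sum_b|\ddot a_b|\le2|\kappa|\sqrt J\le\kappa^2+J,\qquad\Big(\sum_ba_b\ln a_b\Big)''\ge J-2\Gamma|\kappa|\sqrt J\ge\frac J2-2\Gamma^2\kappa^2.$$
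Also $(-\ln\omega)''=\kappa^2$ and $(\sum_bw_b\ln w_b)''\ge\|\dot w\|_1^2/2$. So assumption 2 holds for
$$\psi=2\sum_bw_b\ln w_b+4\sum_ba_b\ln a_b-(8\Gamma^2+1)\ln\omega.$$
The range of $\psi$ has length $O(\Gamma^3)$, and Lemma 10 gives the first statement.

For the lower bound, use $K$ consecutive blocks of $s=K^2$ days, followed by zero losses. In block $k$, action $(k,\beta)$ has loss $(1+\beta\xi_t)/4$ for a fresh fair sign $\xi_t$, and all other actions have loss $1$. Let $\alpha_t$ be the mass that the algorithm puts on pair $k$.

The expected regret on block $k$ for the constant rule $(k,+1)$ is $\frac34\,\mathbb E\sum_t(1-\alpha_t)$. If this exceeds $s/4$ for some block, we are done. Otherwise every block has $\mathbb E\sum_t\alpha_t\ge2s/3$.

Let $X_k=\sum_t\alpha_t\xi_t$, summed over block $k$. Then $\mathbb EX_k^2=\mathbb E\sum_t\alpha_t^2\ge4s/9$. The $j$th day of the block raises the fourth moment by at most $6(j-1)+1$, so $\mathbb EX_k^4\le3s^2$. By Hölder's inequality,
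$$\mathbb E|X_k|\ge(\mathbb EX_k^2)^{3/2}\big/(\mathbb EX_k^4)^{1/2}\ge\sqrt s/6.$$
Consider the rule that sends pair $k$ to $(k,-\operatorname{sign}X_k)$, for every $k$, with ties broken arbitrarily. Its regret over all days is $\frac14\sum_k|X_k|$ plus a term of mean zero. The expectation is at least $K^2/24$. ∎

Finally, we show that the guarantee of gradient descent in Lemma 6 is almost entirely lost under time selection, whatever algorithm is used.

**Theorem 14** *For every $T\ge2$ there is a box of diameter at most $3$ such that the following holds for convex $\sqrt2$-Lipschitz losses, when the rules are all projections onto closed convex subsets.*

- *Without time selection, regret $O(\sqrt T)$ is achievable.*
- *With $O(\log T)$ fixed binary time selection functions, every algorithm can be forced to have regret $\Omega(T/\log T)$, even if it plays distributions over points.*

**Proof:** The first part is Lemma 6. Let $r=\lceil16\ln T\rceil$ and $\delta=1/24$. The actions are the points $(y,h)\in[-r^{-1/2},r^{-1/2}]^r\times[-\delta,\delta]$. By Hoeffding's inequality and a union bound, there are unit vectors $z_1,\dots,z_T\in\{\pm r^{-1/2}\}^r$ with pairwise inner products at most $1/2$. With independent fair signs $\xi_t$, the loss on day $t$ is
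$$l^t(y,h)=\|y-z_t\|_2+\xi_th.$$
Fix a day $t$ and a played point $(y,h)$, and write $d=\|y-z_t\|_2$.

For each coordinate $j\le r$ and each sign, take the time selection function that is active when $z_{t,j}$ has that sign. Pair it with the projection onto the corresponding face of the box. When active, this rule sets $y_j$ to $z_{t,j}$. If $d>0$, it saves
$$d-\sqrt{d^2-(y_j-z_{t,j})^2}\ge(y_j-z_{t,j})^2/(2d).$$
So these $2r$ pairs together gain at least $d/2$ on day $t$.

Pair $\mathbb 1$ with the projection $\Pi$ onto the convex hull of the points $v_s=(z_s,-\delta\xi_s)$, for $s\in[T]$. Let $x=(z_t,h)$. Write $\Pi x$ as a convex combination of the $v_s$, with weight $1-\gamma$ on $v_t$. Taking the inner product with $(z_t,0)$ gives $\|\Pi x-v_t\|_2\ge\gamma/2$. The vector $x-v_t$ is supported on the last coordinate. The optimality condition for the projection therefore gives
$$\|\Pi x-v_t\|_2^2\le\langle x-v_t,\Pi x-v_t\rangle\le4\delta^2\gamma\le8\delta^2\|\Pi x-v_t\|_2.$$
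Projections do not increase distances, so $\|\Pi(y,h)-v_t\|_2\le d+8\delta^2$. Since $l^t(v_t)=-\delta$ and $\sqrt2<3/2$, the rule $\Pi$ saves at least
$$d+\xi_th+\delta-\tfrac32(d+8\delta^2)=\xi_th+\tfrac1{48}-\tfrac d2.$$
The distribution played on day $t$ is independent of $\xi_t$. The $2r+1$ regrets therefore have expected sum at least $T/48$, and their maximum has expectation at least $T/(48(2r+1))$. ∎
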